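# Optimal Monte Carlo estimation of the mean of a random field: Gaussian free fields and cover times

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 65C05, 60F10, 60G15, 62K05.

*Key words and phrases.* Dependent sampling, Bernstein's condition, adaptive algorithms, Gaussian free field, cover time, moderately large deviations.

**Abstract**

We study the number of observations needed to compute the mean of a random field with uniform error $\epsilon$ and confidence $1-\delta\ge1/2$, when only a metric bounding its increments is known. An observation is one value or one increment of one sample. Algorithms may be adaptive and nonlinear.

For a finite parametric set, under Bernstein's condition, the number is $(1+o(1))x_\delta^2/\epsilon^2$, where $x_\delta$ is a quantile of the maximum modulus of the Gaussian free field on an optimal network. This holds uniformly over all finite metric spaces and all such $\delta$, as the ratio of $\epsilon$ to the smallest distance tends to zero.

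For an arbitrary precompact set, with the bound imposed on the uncentered increments, $O(\epsilon^{-2})$ observations suffice if and only if reversible chains of diffusive speed can cover its finite subsets in bounded expected time. In doubling spaces we find the order of the cost for all small $\epsilon$.

## 1. Introduction

The dependent sampling technique [7] computes a function $f(t)=EF(t)$, $t\in T$, by averaging independent samples $F_1,\dots,F_n$ of the random field $F$. Kurbanmuradov and Sabelfeld [13] estimated the probability of a uniform deviation of this average using only one-point and two-point distributions. They measure increments in the Bernstein norm
$$\|\zeta\|_{(1)}=\sup_{k\ge2}\left(2E|\zeta|^k/k!\right)^{1/k}.$$
Their bound has optimal logarithmic asymptotics for moderately large deviations when Kolmogorov's metric entropy satisfies
$$H(\epsilon)\le C_1+\kappa|\ln\epsilon|. \tag{1.1}$$

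This optimality concerns the plain average, which evaluates every sample at every point. An increment between close points, however, has small variance and needs few samples. Multilevel methods [10], [8] exploit this. For smoothness classes on cubes they are known to have the optimal order, in some cases up to logarithms [10], [9]. When the covariance is known, optimal linear unbiased estimators are available [18]. We know of no earlier result that identifies the optimal cost, among all algorithms, under a two-point condition on a general metric space. This is the problem considered here.

Add a point $o$ to $T$, let all functions and fields vanish at $o$, and write $\bar S=S\cup\{o\}$ for $S\subset T$. Let $\rho$ be a metric on $\bar T$. It will bound the increments of the field, so $\rho(t,o)$ controls the one-point distributions. Put $\|f\|_S=\sup_{t\in S}|f(t)|$.

An *observation* is a number $F_i(t)-F_i(s)$ with $s,t\in\bar T$. It costs at most two evaluations of the field. An *algorithm* chooses each triple $(i,s,t)$ measurably, using earlier observations and independent random numbers, and returns a function $\hat f$. It may return to a sample any number of times. For a given class of fields, $N(\epsilon,\delta)$ is the least $N$ such that some algorithm with at most $N$ observations satisfies
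$$P\{\|\hat f-f\|_T>\epsilon\}\le\delta\quad\text{for every field of the class.}$$

An *edge* $e=(s,t)$ is a pair of distinct points of $\bar T$, with a fixed orientation. Write
$$\nabla_eh=\langle a_e,h\rangle=\frac{h(t)-h(s)}{\rho(s,t)}.$$
A *design* $w$ is a probability distribution on finitely many edges that form a connected graph containing $o$. Let $V_w$ be the set of its other vertices. On $R^{V_w}$ the matrix $L_w=\sum_ew_ea_ea_e^\top$ is positive definite. The centered Gaussian vector $\eta_w$ with covariance $L_w^{-1}$ is the *Gaussian free field* of the network with conductances $w_e/\rho^2(s,t)$. For finite $S\subset T$ define
$$x_\delta(S)=\inf\big\{x\ge0:\ P\{\|\eta_w\|_S>x\}\le\delta\ \text{ for some design } w \text{ with } V_w\supset S\big\}. \tag{1.2}$$

We show that this quantity governs $N(\epsilon,\delta)$. Section 2 gives the sharp constant for finite $T$ under Bernstein's condition. Section 3 treats precompact sets, under a bound on the uncentered increments, and relates (1.2) to cover times. Section 4 derives an integral test for regular moduli of continuity on an interval. Section 5 finds, for finite $T$, the best exponent of moderately large deviations among all algorithms.

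It is known that least squares estimation from independent noisy differences leads to the covariance $L_w^{-1}$; see [2]. The main new point is that nothing better is possible, although an algorithm could try to learn and exploit the correlations inside a sample. As in the equivalence theory of optimal design [12], we differentiate the criterion at its optimum. After normalization, the gradient turns out to be the covariance of an admissible field, and this field is least favourable for every algorithm. The proof rests on an inequality of Cordero-Erausquin, Fradelizi and Maurey [5]. Adaptivity is handled by a Gaussian prior, as in average case complexity [21].

Below, $c,C$ are positive absolute constants that may change from line to line, and $g$ is a standard Gaussian variable or vector. We define $z_\delta$ by $P\{|g|>z_\delta\}=\delta$, so that $z_\delta^2\asymp\ln(1/\delta)$ for $\delta\le3/4$. Note that $\|g\|_{(1)}=\|1\|_{(1)}=1$ and $E\zeta^2\le\|\zeta\|_{(1)}^2$.

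## 2. The optimal cost for a finite parametric set

Let $\mathcal B$ be the class of fields whose centered part $\xi=F-f$ satisfies
$$\|\xi(t)-\xi(s)\|_{(1)}\le\rho(s,t),\qquad s,t\in\bar T.$$
As in [13], the mean is unrestricted. Our principal result is the following.

**Theorem 1.** Let $T$ have $m$ points, and let $\epsilon>0$, $0<\delta\le1/2$, $0<\theta\le1$. For the class $\mathcal B$,
$$\frac{x_\delta^2(T)}{\epsilon^2}\le N(\epsilon,\delta)\le(1+\theta)\frac{x_\delta^2(T)}{\epsilon^2}+C\theta^{-9}m\ln\frac m\delta. \tag{2.1}$$
If all nonzero distances in $\bar T$ are at least $r$, and $\epsilon\le r$, then
$$1\le\frac{\epsilon^2N(\epsilon,\delta)}{x_\delta^2(T)}\le1+C\Big(\frac\epsilon r\Big)^{1/5}. \tag{2.2}$$

**Remark 1.** The upper bound is achieved by a non-adaptive linear unbiased algorithm. The lower bound remains true if any linear functional of one sample counts as a single observation.

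### Proof of Theorem 1

We use five known results.

**(A) Anderson's inequality** [1]. If $\eta$ is a centered Gaussian vector and $K$ is a symmetric convex Borel set, then $P\{\eta+y\in K\}\le P\{\eta\in K\}$ for all $y$. In particular, increasing the covariance of $\eta$ cannot increase $P\{\eta\in K\}$.

**(B) The S-inequality** [14]. If $\eta$ is centered Gaussian and $P\{\|\eta\|_S>x\}\le\delta$, then $P\{\|\eta\|_S>ux\}\le P\{|g|>uz_\delta\}$ for $u\ge1$. Consequently
$$(E\|\eta\|_S^p)^{1/p}\le x(1+\sqrt p/z_\delta),\qquad p\ge1, \tag{2.3}$$
$$x_{\delta'}(S)\le x_\delta(S)\le(z_\delta/z_{\delta'})\,x_{\delta'}(S),\qquad 0<\delta<\delta'<1. \tag{2.4}$$

**(C) An improved Poincaré inequality** [5]. Let $X$ be a standard Gaussian vector conditioned on a symmetric convex body. Then $\operatorname{Var}Q(X)\le\frac12E|\operatorname{grad}Q(X)|^2$ for every quadratic form $Q$.

**(D) Sparsification** [4]. Given finitely many $y_e\in R^k$ and $0<\tau<1$, there are numbers $s_e\ge0$, at most $Ck/\tau^2$ of them nonzero, such that
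$$\sum y_ey_e^\top\preceq\sum s_ey_ey_e^\top\preceq(1+\tau)\sum y_ey_e^\top.$$

**(E) Quantile coupling.** Let $\zeta_1,\dots,\zeta_n$ be independent copies of a centered variable with variance $\sigma^2>0$ and $E|\zeta|^k\le\frac12k!\,\sigma^2b^{k-2}$ for $k\ge3$, where $b\ge\sigma$. Suppose that $\Delta=\sigma\sqrt n/b\ge C$. On an extended probability space there is a standard normal $g$ such that
$$\Big|n^{-1/2}\sum\zeta_i-\sigma g\Big|\le Cb(1+g^2)/\sqrt n\quad\text{whenever }|g|\le c\Delta.$$
This is the quantile form [16] of Cramér's theorem under Bernstein's condition [17, Chapters 2 and 3].

In the following lemmas $T$ is arbitrary, and $S\subset T$ is finite and nonempty. We shall use the formula
$$E\langle u,\eta_w\rangle^2=\sup_h\Big\{2\langle u,h\rangle-\sum_ew_e(\nabla_eh)^2\Big\}. \tag{2.5}$$
Taking $h=\rho(t,o)\rho(\cdot,o)$ gives $E\eta_w^2(t)\ge\rho^2(t,o)$. Hence $x_\delta(S)>0$.

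**Lemma 1.** Let $K\subset R^k$ be a symmetric convex body, and put $\Gamma(L)=P\{L^{-1/2}g\in K\}$ for $L\succ0$. Then $\ln\Gamma$ is concave and its gradient is positive definite.

*Proof.* We have
$$\Gamma(L)=(2\pi)^{-k/2}\sqrt{\det L}\int_Ke^{-\langle Ly,y\rangle/2}dy. \tag{2.6}$$
By a linear change of variables it suffices to differentiate at $L=I$. Let $X$ be $g$ conditioned on $K$. The gradient is $\frac12(I-EXX^\top)$.

For a unit vector $u$, the function $y\mapsto P\{g\in K\mid\langle u,g\rangle=y\}$ is even and, by (A), nonincreasing in $|y|$. It is positive near zero and vanishes for large $|y|$. So it is strictly negatively correlated with $y^2$, and $E\langle u,X\rangle^2<1$. Thus the gradient is positive definite.

For a symmetric matrix $B$, (C) now gives
$$\frac{d^2}{ds^2}\ln\Gamma(I+sB)\Big|_{s=0}=-\tfrac12\operatorname{tr}B^2+\tfrac14\operatorname{Var}\langle BX,X\rangle\le-\tfrac12\operatorname{tr}B^2+\tfrac12E|BX|^2\le0.\qquad\square$$

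In particular, by Jensen's inequality, averaging $L$ over a compact group of orthogonal symmetries of $K$ does not decrease $\Gamma(L)$.

Call $\phi:\bar T\to R^k$ a *contraction* if $\phi(o)=0$ and $|\nabla_e\phi|\le1$ for all edges. For a matrix $J\succ0$ put
$$G_{\phi,J}(t)=\langle J^{-1/2}g,\phi(t)\rangle.$$

**Lemma 2.** (i) For every contraction $\phi$ and every design $w$ there is $J\succ0$ with $\operatorname{tr}J\le2$ such that the covariance of $G_{\phi,J}$ on $V_w$ is at most $L_w^{-1}$.

(ii) Let $|S|=m$ and $0<\delta<1$. There is a contraction $\phi:\bar T\to R^m$ such that
$$P\{\|G_{\phi,J}\|_S\ge x_\delta(S)\}\ge\delta\quad\text{for all }J\succ0\text{ with }\operatorname{tr}J\le1. \tag{2.7}$$

*Proof.* (i) Take $J=k^{-1}I+\sum w_e\nabla_e\phi(\nabla_e\phi)^\top$. For $h_v=\langle v,\phi(\cdot)\rangle$ we have $\langle Jv,v\rangle\ge\sum w_e(\nabla_eh_v)^2$. Hence
$$E\langle u,G_{\phi,J}\rangle^2=\sup_v\{2\langle u,h_v\rangle-\langle Jv,v\rangle\}$$
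is at most the right-hand side of (2.5).

(ii) Put $x=x_\delta(S)$. Fix a finite set $U$ with $S\subset U\subset T$ and a number $A>0$. Let
$$K=\{h\in R^U:\ \|h\|_S\le x,\ \|h\|_U\le A\}.$$
Formula (2.6) extends $\Gamma$ continuously by zero to singular positive semidefinite matrices. So $\Gamma(L_w)$ attains its maximum over all probability distributions on the edges of $\bar U$, at some $L_*\succ0$. The maximizer is a design, and (1.2) gives $\Gamma(L_*)\le1-\delta$.

Let $D\succ0$ be the gradient of $\ln\Gamma$ at $L_*$, and put
$$\Sigma=D/\operatorname{tr}(DL_*).$$
Moving the design towards the point mass at an edge $e$ cannot increase $\Gamma$. Therefore $\operatorname{tr}D(a_ea_e^\top-L_*)\le0$, that is, $\langle\Sigma a_e,a_e\rangle\le1$. Thus the columns $\phi(t)$ of $\Sigma^{1/2}$ define a contraction on $\bar U$.

If $\operatorname{tr}J\le1$, then $G_{\phi,J}$ has inverse covariance $L=\Sigma^{-1/2}J\Sigma^{-1/2}$, and $\operatorname{tr}(DL)\le\operatorname{tr}(DL_*)$. By concavity,
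$$P\{G_{\phi,J}\in K\}=\Gamma(L)\le\Gamma(L_*)\le1-\delta.$$

It remains to remove $A$ and $U$. The probability in (2.7) is upper semicontinuous in $(\phi|_S,J)$, and contractions satisfy $|\phi(t)|\le\rho(t,o)$. Let $A\to\infty$ along a sequence on which $\phi$ converges. For each fixed $J$ we have $P\{\|G_{\phi,J}\|_U>A\}\to0$, so the limit satisfies (2.7).

Project this limit onto an $m$-dimensional subspace containing $\phi(S)$. It remains a contraction. It still satisfies (2.7), as is seen by using the matrices $(1-\tau)J\oplus(\tau/|U|)I$ and letting $\tau\to0$.

Finally, consider the compact product of the balls $\{|y|\le\rho(t,o)\}\subset R^m$, $t\in\bar T$. The maps that satisfy (2.7) and are contractions on $\bar U$ form a nonempty closed subset. As $U$ varies, these subsets have the finite intersection property. Any common point is the required $\phi$. $\square$

**Lemma 3.** If $|S|=m$, the points of $\bar S$ are at mutual distances at least $r$, and $\delta\le1/2$, then $x_\delta^2(S)\ge cr^2m\ln(m/\delta)$.

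*Proof.* The functions $(r/2-\rho(\cdot,s))_+/\sqrt2$, $s\in S$, are positive on disjoint sets, so they are the coordinates of a contraction. Apply Lemma 2(i) and (A), and average $J$ over the signed permutations of coordinates. This replaces $J$ by $(\operatorname{tr}J/m)I$ and gives
$$P\{\|\eta_w\|_S\le x\}\le\big(P\{|g|\le4x/(r\sqrt m)\}\big)^m.$$
If the left-hand side is at least $1-\delta$, then
$$P\{|g|>4x/(r\sqrt m)\}\le-m^{-1}\ln(1-\delta)\le3\delta/(2m),$$
and the assertion follows. $\square$

**Lemma 4.** Let $\phi$ satisfy (2.7). Let $v$ be a centered Gaussian vector in $R^m$ with covariance $J_0^{-1}$, and let $g_1,g_2,\dots$ be standard Gaussian vectors, all independent. Suppose that $\hat f$ is computed from at most $N$ adaptively chosen numbers $\langle u,v+g_i\rangle$. Then
$$P\Big\{\|\hat f-\langle v,\phi\rangle\|_S\ge\frac{x_\delta(S)}{\sqrt{N+\operatorname{tr}J_0}}\Big\}\ge\delta.$$

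*Proof.* Condition on the algorithm's own random numbers. Replace each $u$ by its normalized component orthogonal to the vectors used earlier with the same $i$, and discard it if that component is zero. No information is lost.

Given $v$ and the past, the answer to the resulting unit vector $u_j$ is normal with mean $\langle u_j,v\rangle$ and variance one. The posterior law of $v$ is therefore Gaussian with inverse covariance $J=J_0+\sum u_ju_j^\top$. This matrix is random, but always $\operatorname{tr}J\le N+\operatorname{tr}J_0$. Apply (A) to the posterior law, and then (2.7) to $J/(N+\operatorname{tr}J_0)$. $\square$

**Lemma 5.** Let $w$ be a design with $V_w\supset S$ and $|V_w|=m$, and suppose that $P\{\|\eta_w\|_S>x\}\le\delta\le1/2$. For $0<\theta\le1$ there is a non-adaptive linear unbiased algorithm with at most
$$(1+\theta)x^2/\epsilon^2+C\theta^{-9}m\ln(m/\delta)$$
observations such that $P\{\|\hat f-f\|_S>\epsilon\}\le\delta$ whenever $E(\nabla_e\xi)^2\le1$ and $\|\nabla_e\xi\|_{(1)}\le2$ for all $e$.

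*Proof.* Fix $0<\tau\le1/2$ and apply (D) to the vectors $\sqrt{w_e}\,(a_e,1)\in R^{m+1}$. We obtain weights $w'_e$ on $M\le Cm/\tau^2$ edges with $L_{w'}\succeq L_w$ and $\sum w'_e\le1+\tau$. Only these edges are used below.

Define $u>1$ by $Me^{-u^2/2}=\tau^2\delta/4$. For a number $n>0$ to be chosen, put
$$n_e=\lceil nw'_e+C\tau^{-6}u^2\rceil,\qquad L=\sum n_ea_ea_e^\top\succeq nL_w.$$
Observe each edge $n_e$ times, always on a new sample, and take the least squares estimator $\hat f=L^{-1}\sum_ea_e\sum_i\nabla_eF_{e,i}$. Then
$$\hat f-f=\sum_eZ_eb_e,\qquad Z_e=n_e^{-1/2}\sum_i\nabla_e\xi_{e,i},\qquad b_e=\sqrt{n_e}\,L^{-1}a_e,$$
and $\sum b_eb_e^\top=L^{-1}\preceq L_w^{-1}/n$.

For the analysis only, add to each $\nabla_e\xi_{e,i}$ an independent centered normal variable of variance $\tau^2$. This changes $Z_e$ into $Z_e+\tau g'_e$ with $g'_e$ standard normal. The new summands have standard deviation $\sigma_e\in[\tau,1+\tau]$ and satisfy the condition of (E) with $b=27/\tau^2$. Apply (E) independently to each edge. We obtain standard normal variables $g_e$ such that the independent centered remainders $r_e=Z_e-\sigma_eg_e$ satisfy
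$$|r_e|\le C\tau(1+|g_e|+|g'_e|)\quad\text{when }|g_e|\le u.$$

By (A) and (B), the main term satisfies
$$P\Big\{\Big\|\sum\sigma_eg_eb_e\Big\|_S>(1+C\tau)\frac x{\sqrt n}\Big\}\le(1-\tau/2)\delta, \tag{2.8}$$
because $z_{(1-\tau/2)\delta}\le(1+C\tau)z_\delta$.

Put $r'_e=r_e1\{|g_e|\le u\}$. Outside an event of probability $\tau^2\delta/4$, we have $r'_e=r_e$ for all $e$. Since $Er_e=0$ and $Er_e^2\le C$, the Cauchy–Schwarz inequality gives $\sum(Er'_e)^2\le C\tau^2$. Hence
$$\Big\|\sum(Er'_e)b_e\Big\|_S\le C\tau\max_{t\in S}\big(E\eta_w^2(t)/n\big)^{1/2}\le C\tau x/\sqrt n.$$

Each $|r'_e|$ is stochastically dominated by $C\tau(1+|g|)$. Symmetrization, the contraction principle and the domination of Rademacher sums by Gaussian sums give
$$\Big(E\Big\|\sum(r'_e-Er'_e)b_e\Big\|_S^p\Big)^{1/p}\le C\tau\Big(E\Big\|\sum g_eb_e\Big\|_S^p\Big)^{1/p}\le\frac{C\tau x}{\sqrt n}\Big(1+\frac{\sqrt p}{z_\delta}\Big),$$
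where the last step uses (A) and (2.3). Apply Markov's inequality with $p=\ln(4/(\tau\delta))$, at the cost of an event of probability $\tau\delta/4$. Together with (2.8), this shows that with probability at least $1-\delta$
$$\|\hat f-f\|_S\le\big(1+C\tau\sqrt{\ln(1/\tau)}\big)\,x/\sqrt n.$$

Choose $n$ so that the right-hand side equals $\epsilon$. Then
$$\sum n_e\le\big(1+C\tau\sqrt{\ln(1/\tau)}\big)x^2/\epsilon^2+Cm\tau^{-8}\ln\frac m{\tau\delta}.$$
It remains to take $\tau=c\,\theta^{11/10}$. $\square$

We now complete the proof of Theorem 1. The upper bound in (2.1) follows from Lemma 5 on letting $x\downarrow x_\delta(T)$.

For the lower bound, suppose that $N<x_\delta^2(T)/\epsilon^2$. By (2.4) there are $\delta'>\delta$ and $J_0\succ0$ with $N+\operatorname{tr}J_0<x_{\delta'}^2(T)/\epsilon^2$. Take $\phi$ from Lemma 2(ii) for $T$ and $\delta'$. For every $v$, the field $F=\langle v+g,\phi\rangle$ belongs to $\mathcal B$. By Lemma 4, any algorithm with at most $N$ observations has, for some $v$, an error larger than $\epsilon$ with probability greater than $\delta$. This proves (2.1).

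Inequality (2.2) follows from (2.1) and Lemma 3 with $\theta=(\epsilon/r)^{1/5}$. $\square$

## 3. Random fields with an arbitrary precompact parametric set

If $T$ is infinite, an unrestricted mean cannot be recovered from finitely many observations. We therefore impose the two-point condition on $F$ itself. Define the classes $\mathcal B_0\subset\mathcal L_2$ by
$$\mathcal B_0:\ \|F(t)-F(s)\|_{(1)}\le\rho(s,t),\qquad\mathcal L_2:\ E|F(t)-F(s)|^2\le\rho^2(s,t),$$
for all $s,t\in\bar T$.

Put $x_\delta(T)=\sup_Sx_\delta(S)\le\infty$, the supremum being over finite $S\subset T$. Let $S_r$ be any subset of $T$ for which $\bar S_r$ is a maximal $r$-separated subset of $\bar T$. A space is *$\lambda$-doubling* if each ball can be covered by $\lambda$ balls of half the radius.

**Theorem 2.** Let $(\bar T,\rho)$ be precompact and $0<\delta\le1/2$. Assertions (i), (ii) and (iv) hold for both $\mathcal B_0$ and $\mathcal L_2$.

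(i) If $\bar S$ is a finite $\epsilon/2$-net of $\bar T$, then $N(\epsilon,\delta)\le Cx_\delta^2(S)/\epsilon^2$.

(ii) We have
$$x_\delta^2(T)\le\liminf_{\epsilon\to0}\epsilon^2N(\epsilon,\delta)\le\sup_{\epsilon>0}\epsilon^2N(\epsilon,\delta)\le Cx_\delta^2(T).$$

(iii) If the entropy of $(\bar T,\rho)$ satisfies (1.1) with $\kappa<2$, then for the class $\mathcal B_0$
$$\lim_{\epsilon\to0}\epsilon^2N(\epsilon,\delta)=x_\delta^2(T)<\infty.$$

(iv) If $\bar T$ is $\lambda$-doubling, there are $c_\lambda,C_\lambda>0$, depending only on $\lambda$, such that for $\epsilon\le c_\lambda\sup_t\rho(t,o)$
$$c_\lambda\,x_\delta^2(S_\epsilon)\le\epsilon^2N(\epsilon,\delta)\le C_\lambda\,x_\delta^2(S_\epsilon).$$

Consider an irreducible reversible continuous-time Markov chain on a finite subset of $\bar T$. Call it *diffusive* if its jump rates satisfy
$$\sum_tq(s,t)\rho^2(s,t)\le1\quad\text{for every state }s.$$
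Let $\operatorname{cov}(S)$ be the infimum, over diffusive chains whose states include $\bar S$, of the expected time to start at $o$, visit all points of $S$ and return to $o$.

**Corollary 1.** For finite $S$ we have $c\operatorname{cov}(S)\le x_{1/2}^2(S)\le C\operatorname{cov}(S)$. Consequently, for precompact $\bar T$, either of the classes $\mathcal B_0,\mathcal L_2$, and any fixed $\delta\le1/2$,
$$N(\epsilon,\delta)=O(\epsilon^{-2})\quad\Longleftrightarrow\quad\sup_{S\text{ finite}}\operatorname{cov}(S)<\infty.$$
If this condition fails, then $\epsilon^2N(\epsilon,\delta)\to\infty$.

**Remark 2.** We do not know whether (iv) holds with absolute constants in spaces that are not doubling.

### Proof of Theorem 2

We use the standard median of means bound. For $u\ge1$ and $n\ge Cu$, the mean of a variable with variance at most $d^2$ can be estimated from $n$ samples within $Cd\sqrt{u/n}$, with probability at least $1-e^{-u}$.

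**(i)** If $S$ is empty, $\hat f=0$ suffices. Otherwise put $x=2x_\delta(S)$ and choose a design with $P\{\|\eta_w\|_S>x\}\le\delta$. Draw an edge $e$ with law $w$, take a new sample, and form
$$Y=(\nabla_eF)\,L_w^{-1}a_e.$$
This costs one observation. We have $EY=f$ on $V_w$ and $E\langle u,Y\rangle^2\le\langle L_w^{-1}u,u\rangle$. Thus, on $\bar S$,
$$E(Y(t)-Y(s))^2\le d^2(s,t):=E(\eta_w(t)-\eta_w(s))^2. \tag{3.1}$$

We estimate $EY$ from $n$ copies of $Y$ by chaining one-dimensional robust estimators, following Bartl and Mendelson [3]. By the majorizing measure theorem [20] and (2.3), there are maps $\pi_k:\bar S\to\bar S$ taking at most $2^{2^k}$ values such that
$$\max_t\sum_{k\ge0}2^{k/2}d(t,\pi_kt)\le CE\|\eta_w\|_S\le Cx.$$
Let $k_0$ be the least integer with $2^{k_0}\ge1+\ln(1/\delta)$, and redefine $\pi_{k_0-1}\equiv o$. The bound $Cx$ is preserved, since $z_\delta d(t,o)\le x$.

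Let $k_1$ be the largest $k\ge k_0$ with $C2^k\le n$, and put $k_1=k_0-1$ if there is none. For $k_0\le k\le k_1$, estimate each difference $f(\pi_kt)-f(\pi_{k-1}t)$ by a median of means with $u=3\cdot2^k$. The total failure probability is at most $\sum_{k\ge k_0}4^{2^k}e^{-3\cdot2^k}\le\delta$.

Adding these estimates approximates $f(\pi_{k_1}t)$ within $Cx/\sqrt{n+1}$. By (3.1),
$$|f(t)-f(\pi_{k_1}t)|\le d(t,\pi_{k_1}t)\le Cx2^{-k_1/2}\le Cx/\sqrt{n+1}.$$
Hence $n=\lfloor Cx^2/\epsilon^2\rfloor$ observations give accuracy $\epsilon/2$ on $S$. At any other point use the value at the nearest point of $\bar S$. Since $f$ is 1-Lipschitz, this adds at most $\epsilon/2$.

**(ii)** The upper bound follows from (i). For the lower bound, fix $S$ with $m$ points, $\delta'\in(\delta,1)$ and $\tau>0$. Take $\phi$ from Lemma 2(ii) for $S$ and $\delta'$. The field
$$F=(1+\tau)^{-1}\langle v+g,\phi\rangle$$
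belongs to $\mathcal B_0$ when $|v|\le\tau$. Put $N=x_{\delta'}^2(S)(1+\tau)^{-4}\epsilon^{-2}$ and $J_0=(\tau N/m)I$.

By Lemma 4, every algorithm with at most $N$ observations has error larger than $\epsilon$ with probability at least $\delta'$. As $\epsilon\to0$, the prior probability of $|v|>\tau$ tends to zero. So $N(\epsilon,\delta)>N$ for small $\epsilon$. Let $\tau\to0$ and $\delta'\downarrow\delta$, use (2.4), and take the supremum over $S$.

**(iii)** Fix $0<\theta<1/2$. Write $T_j=S_{2^{-j}}$, so that $|T_j|=O(2^{\kappa j})$. For $j>j_0\ge1$, join each point of $T_j$ to a nearest point of $\bar T_{j-1}$. Stop at the first level where $2^{-j}\le\theta\epsilon$.

Estimate the increment of $f$ along each link of level $j$ within $\theta\epsilon/j^2$, with failure probability $\theta\delta/(j^2|T_j|)$. Use the estimate zero if $2^{1-j}\le\theta\epsilon/j^2$, and a median of means otherwise. The total cost is at most
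$$\frac C{\theta^2\epsilon^2}\sum_{j>j_0}|T_j|\,4^{-j}j^4\ln\frac{j^2|T_j|}{\theta\delta}.$$
Since $\kappa<2$, this is at most $\theta/\epsilon^2$ for some $j_0$ independent of $\epsilon$.

It now suffices to estimate $f$ on $T_{j_0}$ with accuracy $(1-2\theta)\epsilon$ and failure probability $(1-\theta)\delta$. Fields of $\mathcal B_0$ satisfy the assumptions of Lemma 5. For a fixed design, the additive term in that lemma does not depend on $\epsilon$. Therefore
$$\limsup_{\epsilon\to0}\epsilon^2N(\epsilon,\delta)\le(1-2\theta)^{-2}x^2_{(1-\theta)\delta}(T_{j_0})+\theta.$$
By (ii), $x_\delta(T)$ is finite. Now use (2.4) and $x_\delta(T_{j_0})\le x_\delta(T)$, and let $\theta\to0$.

**(iv)** We first compare different nets. If $r'\le r$ and $S_r\ne\emptyset$, then
$$x_\delta(S_{r'})\le C(\lambda,r/r')\,x_\delta(S_r). \tag{3.2}$$
Indeed, let $m'=|S_{r'}\setminus S_r|$. We may assume that $m'>0$, and doubling gives $m'\le C(\lambda,r/r')|S_r|$. Halve the weights of a nearly optimal design for $S_r$. Give additional weight $1/(2m')$ to the edge from each point of $S_{r'}\setminus S_r$ to a nearest point of $\bar S_r$.

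By (2.5), the covariance on $S_r$ at most doubles, and each new increment has variance at most $2m'r^2$. So by (A) and (B),
$$x_\delta(S_{r'})\le Cx_\delta(S_r)+Cr\sqrt{m'\ln(m'/\delta)}.$$
Lemma 3 gives (3.2). The upper bound in (iv) follows from (i) and (3.2).

For the lower bound we use a theorem of Lee and Naor [15]. A 1-Lipschitz map from a subset of a $\lambda$-doubling space into a Banach space has an $\ell$-Lipschitz extension, with $\ell=C\ln(2\lambda)$.

Let $S=S_r$, where $r=C_2\ell\epsilon$ and $C_2$ is a large absolute constant. This set is nonempty if $c_\lambda$ is small. Apply the extension theorem to the evaluation map from $\bar S$ into the dual of the space of Lipschitz functions on $\bar S$ vanishing at $o$. We obtain a *linear* operator $\mathcal E$ that extends functions from $\bar S$ to $\bar T$ and multiplies Lipschitz constants by at most $\ell$.

Put $\delta'=3\delta/2$ and $x=x_{\delta'}(S)$. Take $\phi$ from Lemma 2(ii) for $S$ and $\delta'$, and consider
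$$F=(2\ell)^{-1}\,\mathcal E\big(\langle v+g,\phi\rangle|_{\bar S}\big).$$
For each unit vector $y$, the function $\mathcal E(\langle y,\phi\rangle|_{\bar S})$ is $\ell$-Lipschitz. Hence the centered increments of $F$ are normal with standard deviation at most $\rho/2$. If $\|\langle v,\phi\rangle\|_S\le r/2$, then $\langle v,\phi\rangle$ is 1-Lipschitz on the $r$-separated set $\bar S$, and so $F\in\mathcal B_0$.

Choose a design with $P\{\|\eta_w\|_S>2x\}\le\delta'$, and take $J$ from Lemma 2(i). Put $N=x^2/(4\ell\epsilon)^2$ and $J_0=NJ$. Under the corresponding prior, (A) and (B) show that with probability at least $1-\delta/4$
$$\|\langle v,\phi\rangle\|_S\le Cx/\sqrt N\le r/2.$$
By Lemma 4, an algorithm with at most $N$ observations has error at least $x/(2\ell\sqrt{3N})>\epsilon$ with probability at least $3\delta/2$. It therefore fails with probability greater than $\delta$ on some field of $\mathcal B_0$. Thus $N(\epsilon,\delta)>N$, and (2.4) and (3.2) complete the proof. $\square$

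### Proof of Corollary 1

Let a reversible chain have stationary distribution $\mu$, conductances $c_{st}=\mu(s)q(s,t)$ and associated free field $\eta$, with $\eta(o)=0$. By the occupation identity for a cycle from $o$ to $o$, the expected duration of the tour of $S$ equals $E\Lambda$. Here $\Lambda$ is the time spent at $o$ during the tour, divided by $\mu(o)$.

The local time $\Lambda$ is unaffected by time changes, including passage to the trace network on $\bar S$. That network has free field $\eta|_{\bar S}$. The theorem of Ding, Lee and Peres [6, Theorem 1.9 and Section 1.2] states that the expected time to cover a network and return is comparable, up to absolute constants, to its total conductance times $(E\max\eta)^2$. Applying it to the trace network, and using the occupation identity there, gives
$$E\Lambda\asymp(E\|\eta\|_S)^2.$$

For a diffusive chain, $a=\sum_{e=(s,t)}c_{st}\rho^2(s,t)\le1/2$. Thus $\eta$ has the law of $\eta_w/\sqrt a$ for the design $w_e=c_{st}\rho^2(s,t)/a$. Conversely, given a design $w$, put
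$$\mu(s)=\tfrac12\sum_{e\ni s}w_e,\qquad c_{st}=\frac{w_e}{2\rho^2(s,t)}.$$
This chain is diffusive and has free field $\sqrt2\,\eta_w$. So $\operatorname{cov}(S)\asymp\inf_w(E\|\eta_w\|_S)^2$.

By (2.3) and Markov's inequality, the mean and the median of $\|\eta_w\|_S$ are comparable. This proves the first assertion. The others follow from Theorem 2(ii) and (2.4). $\square$

## 4. Random fields with parametric set $T=[0,1]$

Let $\omega$ be a positive function on $(0,1]$ such that $\omega(h)/h$ is nonincreasing and $\omega(h)/\sqrt h$ is nondecreasing. Define a metric by $\rho(s,t)=\omega(|t-s|)$ for $s\ne t$, and $\rho(t,o)=\omega(1)$.

All these metrics satisfy (1.1). Under Bernstein's condition, $O(\epsilon^{-2})$ *complete samples* therefore always suffice [13]. For the number of *observations* there is a threshold.

**Theorem 3.** For such $\omega$, either of the classes $\mathcal B_0,\mathcal L_2$, and fixed $\delta\le1/2$, we have $N(\epsilon,\delta)=O(\epsilon^{-2})$ if and only if
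$$\int_0^1\frac{\omega^{2/3}(h)}{h^{4/3}}\,dh<\infty. \tag{4.1}$$

For example, for $\omega(h)=\sqrt h\,(2\gamma+\ln(1/h))^{-\gamma}$ with $\gamma>0$, the condition is $\gamma>3/2$.

*Proof.* Put $\omega_j=\omega(2^{-j})$ and $\alpha_j=2^j\omega_j^2$. Then $\alpha_{j-1}/2\le\alpha_j\le\alpha_{j-1}$, and (4.1) means that $A=\sum_{j\ge0}\alpha_j^{1/3}$ is finite.

*Sufficiency.* Let $S=\{i2^{-k}:0\le i<2^k\}$. Join $0$ to $o$ by an edge of level $0$. For $1\le j\le k$, join each odd multiple $t\in S$ of $2^{-j}$ to $t-2^{-j}$ by an edge of level $j$. Give every edge of level $j$ the weight $2^{-j}\alpha_j^{1/3}/A$. These weights have sum at most one, and normalizing them can only decrease the variances.

On this tree, $\eta_w(t)$ is a sum of independent normal variables, at most one of each level $j$, with variances at most $A\alpha_j^{2/3}$. The part of this sum with $2^l\le j<2^{l+1}$ depends only on the first $2^{l+1}$ binary digits of $t$. Its variance is at most $A2^l\alpha_{2^l}^{2/3}$. The Gaussian maximal inequality and the monotonicity of $\alpha_j$ give
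$$E\|\eta_w\|_S\le C\sqrt A\Big(\alpha_0^{1/3}+\sum_{l\ge0}2^l\alpha_{2^l}^{1/3}\Big)\le CA^{3/2}.$$
This bound does not depend on $k$, so Theorem 2(i) applies.

*Necessity.* Suppose that $N(\epsilon,\delta)=O(\epsilon^{-2})$. By Theorem 2(ii), $x=x_{1/2}(T)$ is finite. Put $\beta_0=\omega_0$ and $\beta_j=(\omega_j^2-\omega_{j-1}^2/4)^{1/2}$. Fix $k$, and let $\phi(t)$ have the coordinates
$$c_0\,2^{-j/2}\beta_j\,(\cos2\pi nt,\ \sin2\pi nt),\qquad2^j\le n<2^{j+1},\quad0\le j\le k,$$
omitting the levels with $\beta_j=0$. If $2^{-l-1}<|t-s|\le2^{-l}$, then
$$|\phi(t)-\phi(s)|^2\le Cc_0^2\Big(4^{-l}\sum_{j\le l}4^j\beta_j^2+\sum_{j>l}\omega_j^2\Big)\le Cc_0^2\,\omega_l^2,$$
since the first sum telescopes to $4^l\omega_l^2$. Also $\omega_l\le2\omega(|t-s|)$ and $|\phi(t)|^2\le2c_0^2\omega_0^2$. So $\phi$ is a contraction for a small absolute constant $c_0$.

Choose a finite $S$ such that $\|h\|_T\le2\|h\|_S$ for all trigonometric polynomials $h$ of degree below $2^{k+1}$. Lemma 2(i) and (A) give a matrix $J$ with
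$$\operatorname{tr}J\le2,\qquad P\{\|G_{\phi,J}\|_T\le4x\}\ge1/2.$$
Translations of $t$ modulo one act orthogonally on the coefficients and preserve the uniform norm. By Lemma 1 we may average $J$ over them. The averaged matrix is block diagonal, with a block $\lambda_nI_2$ for each frequency $n$, and $\sum\lambda_n\le1$.

We now use the Paley–Zygmund necessary condition for boundedness of a random Fourier series [11, Chapter 8]. Its quantitative form, obtained from the closed graph theorem, is
$$\sum_j\Big(\sum_{2^j\le n<2^{j+1}}d_n^2\Big)^{1/2}\le CE\sup_t\Big|\sum_nd_n(g_n\cos2\pi nt+g'_n\sin2\pi nt)\Big|,$$
where the $g_n,g'_n$ are independent standard normal variables.

Let $\Lambda_j$ be the sum of the $\lambda_n$ of level $j$. The sum of their reciprocals is at least $4^j/\Lambda_j$. Together with (2.3), this gives $\sum_{j\le k}(2^j\beta_j^2/\Lambda_j)^{1/2}\le Cx$. Since $\sum\Lambda_j\le1$, Hölder's inequality yields
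$$\sum_{j\le k}(2^j\beta_j^2)^{1/3}\le Cx^{2/3}.$$
Finally, $\alpha_j=2^j\beta_j^2+\alpha_{j-1}/2$, so $\alpha_j^{1/3}\le(2^j\beta_j^2)^{1/3}+2^{-1/3}\alpha_{j-1}^{1/3}$. Summing and letting $k\to\infty$, we get $A\le Cx^{2/3}$. $\square$

## 5. The optimal exponent for moderately large deviations

Let $T$ be a fixed finite set. Denote the smallest attainable deviation probability by
$$p_N^*(x)=\inf\ \sup_{F\in\mathcal B}P\{\sqrt N\,\|\hat f-f\|_T>x\},$$
where the infimum is over algorithms with at most $N$ observations. Put
$$R=\inf_{w:\,V_w=T}\ \max_{t\in T}E\eta_w^2(t).$$
Here $E\eta_w^2(t)$ is the effective resistance between $t$ and $o$.

**Theorem 4.** If $x_N\to\infty$ and $x_N/\sqrt N\to0$, then
$$\ln p_N^*(x_N)=-\frac{x_N^2}{2R}\,(1+o(1)).$$
Moreover, $R=\max E\|\xi\|_T^2$, where the maximum is over all centered fields with $E(\xi(t)-\xi(s))^2\le\rho^2(s,t)$ on $\bar T$.

*Proof.* Let $m=|T|$. The one-point bound and the union bound give
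$$\sqrt R\,z_\delta\le x_\delta(T)\le\sqrt R\,z_{\delta/m}.$$
Hence $x_\delta^2(T)\sim2R\ln(1/\delta)$ as $\delta\to0$. Fix $0<\tau<1$, and put $\epsilon=x_N/\sqrt N$ and $\delta_\pm=\exp\{-(1\pm\tau)x_N^2/(2R)\}$. Since (2.2) is uniform in $\delta$, we have $N(\epsilon,\delta_\pm)\sim(1\pm\tau)N$. Thus $\delta_+\le p_N^*(x_N)\le\delta_-$ for large $N$, which proves the first assertion.

The second assertion is a duality of the kind used in [19]. By (2.5) and the minimax theorem,
$$\frac1R=\max_w\min_{\|h\|_T=1}\sum_ew_e(\nabla_eh)^2=\min_\nu\max_e\int(\nabla_eh)^2\,\nu(dh).$$
Here $w$ ranges over all probability distributions on edges, and $\nu$ over those on $\{\|h\|_T=1\}$. The first equality gives $E\|\xi\|_T^2\le R$ for every admissible $\xi$. Equality is attained by $\xi=\pm\sqrt R\,h$, where $h$ has the optimal law $\nu$ and the sign is symmetric and independent of $h$. $\square$

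**Remark 3.** With $N$ observations, the plain average uses $N/m$ samples. Its worst case exponent is therefore $x_N^2/(2m\sigma^2)$, where $\sigma=\max_t\rho(t,o)$; compare [13, Section 4]. The optimal algorithm replaces $m\sigma^2$ by $R$. For $T=\{1/m,2/m,\dots,1\}$ with $o=0$ and the usual distance, $m\sigma^2=m$. The uniform design on the edges between neighbours shows that $R=1$.

## 6. Conclusions

For a finite parametric set under Bernstein's condition, the least attainable Monte Carlo error is described, with the sharp constant, by the Gaussian free field of an optimal network. In the worst case, adaptivity, nonlinearity and reuse of samples give no asymptotic gain over least squares on that network.

For precompact sets with a two-point condition on the uncentered field, bounded cover times are necessary and sufficient for a cost of order $\epsilon^{-2}$. In doubling spaces the same free fields determine the order of the cost at every sufficiently small $\epsilon$ and every confidence level of at least $1/2$.

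## References

[1] Anderson T.W., The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6** (1955), 170–176.

[2] Barooah P. and Hespanha J.P., Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, **27** (2007), No. 4, 57–74.

[3] Bartl D. and Mendelson S., Uniform mean estimation via generic chaining. Preprint, 2025.

[4] Batson J., Spielman D.A. and Srivastava N., Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, **41** (2012), 1704–1721.

[5] Cordero-Erausquin D., Fradelizi M. and Maurey B., The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, **214** (2004), 410–427.

[6] Ding J., Lee J.R. and Peres Y., Cover times, blanket times, and majorizing measures. *Ann. of Math.*, **175** (2012), 1409–1471; arXiv:1004.4371.

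[7] Frolov A.S. and Chentsov N.N., On the calculation of definite integrals dependent on a parameter by the Monte Carlo method. *Zh. Vychisl. Mat. Mat. Fiz.*, **2** (1962), 714–717 (in Russian).

[8] Giles M.B., Multilevel Monte Carlo methods. *Acta Numerica*, **24** (2015), 259–328.

[9] Heinrich S., Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499, 2023.

[10] Heinrich S. and Sindambiwe E., Monte Carlo complexity of parametric integration. *J. Complexity*, **15** (1999), 317–341.

[11] Kahane J.-P., *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[12] Kiefer J., General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, **2** (1974), 849–879.

[13] Kurbanmuradov O. and Sabelfeld K., Exponential bounds for the probability deviations of sums of random fields. WIAS Preprint No. 1036, Berlin, 2005.

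[14] Latała R. and Oleszkiewicz K., Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, **27** (1999), 1922–1938.

[15] Lee J.R. and Naor A., Extending Lipschitz functions via random metric partitions. *Invent. Math.*, **160** (2005), 59–95.

[16] Mason D.M. and Zhou H.H., Quantile coupling inequalities and their applications. *Probab. Surveys*, **9** (2012), 439–479.

[17] Saulis L. and Statulevičius V., *Limit Theorems for Large Deviations.* Kluwer, Dordrecht, 1991.

[18] Schaden D. and Ullmann E., On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, **8** (2020), 601–635.

[19] Talagrand M., Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.*, **18** (1990), 1–49.

[20] Talagrand M., *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[21] Traub J.F., Wasilkowski G.W. and Woźniakowski H., *Information-Based Complexity.* Academic Press, 1988.
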